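# SHARP CONVERGENCE RATES AND A COUNTEREXAMPLE FOR SAFEGUARDED MULTI-DIRECTIONAL PARALLEL QUASI-NEWTON ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-directional parallel quasi-Newton algorithms of Xu and Yang move to the lowest trial point among the directions that pass one of two angle tests with a parameter $\beta$. We show that the two tests give very different guarantees. Let $\beta\le1/2$, and let the candidates be the BFGS, modified BFGS and SR1 directions with Wolfe line searches. On strongly convex functions with a large condition number $\kappa$, reducing the function error by a small factor $\varepsilon$ takes, in the worst case, order $\kappa\beta^{-2}\ln(1/\varepsilon)$ iterations under the first test and order $\kappa^2\beta^{-2}\ln(1/\varepsilon)$ under the second, apart from an additive term for the initial matrix. The lower bounds hold in four variables, on problems that the serial BFGS method solves in $O(\ln(\kappa/(\beta\varepsilon)))$ iterations. On convex functions with a Lipschitz gradient and compact level sets, the first test gives the rate $O(1/k)$, whereas the second can fail to converge in three variables. The examples use chosen initial matrices, chosen nearly exact Wolfe steps, and SR1 matrices that are positive definite but have no prescribed bound on their Broyden parameter.

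*Mathematics subject classification:* 65K05, 90C53.

*Key words:* Unconstrained minimization, Multi-directional parallel quasi-Newton method, Worst-case complexity, Lower bound, Nonconvergence.

## 1. Introduction

We study quasi-Newton algorithms for the problem
$$\min\ f(x),\tag{1.1}$$
where $f:R^n\to R$ is convex, has compact level sets, and has an $M$-Lipschitz gradient. If $f$ is also $m$-strongly convex, we put $\kappa=M/m$. For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f_k-\min f$.

The BFGS update of a positive definite matrix $B_k$ is
$$B_{k+1}^{BFGS}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.2}$$
The Broyden family can be written as
$$B_{k+1}(\phi)=B_{k+1}^{BFGS}+\phi\,b_k\frac{p_kp_k^T}{s_k^Ty_k},\qquad b_k=\frac{s_k^TB_ks_k}{s_k^Ty_k},\qquad p_k=y_k-\frac{B_ks_k}{b_k}.\tag{1.3}$$
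Here $p_k^Ts_k=0$, and $\phi=1/(1-b_k)$ gives the symmetric rank one (SR1) update. The modified BFGS update of Zhang and Xu [16], in the safeguarded form of [15], replaces $y_k$ in (1.2) by $\hat y_k=(1+\theta_k/s_k^Ty_k)y_k$, where $\omega\in(0,1)$ and
$$\theta_k=\max\{(\omega-1)s_k^Ty_k,\ 6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k\}.\tag{1.4}$$

Powell in [11] proved that the BFGS method with Wolfe line searches converges on twice continuously differentiable convex functions with a bounded level set. Jin, Jiang and Mokhtari in [6] and Rodomanov in [12] obtained explicit linear rates for strongly convex functions, giving $O(\kappa\ln(1/\varepsilon))$ iterations after an initial phase. Ding, Jin, Yang and Zhou in [4] obtained $\Delta_k=O(1/k)$ for the whole class (1.1). Failures are known for the BFGS method on nonconvex functions (see [3], [8]) and on nonsmooth convex functions (see [14]), and for the DFP method on strongly convex functions (see [7]).

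Phua in [9] proposed searching along several quasi-Newton directions at once, and large speedups were reported in [10]. Xu and Yang in [15] added an angle test on the directions, in two versions with a parameter $\beta$. They proved linear convergence on strongly convex functions for both versions, and superlinear convergence under further restrictions. The accepted point is never worse than the trial point of the main BFGS direction, so one may expect the serial guarantees to carry over. We know of no lower bound for these algorithms, and of no analysis without strong convexity.

We determine how far the linear convergence theorems of [15] can be improved. The table gives the worst-case order of the number of iterations for $\Delta_k\le\varepsilon\Delta_1$, up to an additive term for the initial matrix, and the behaviour on the class (1.1).

| Algorithms of [15] | Strongly convex $f$ | Class (1.1) |
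|---|---|---|
| B1, C1 (first test) | $\kappa\beta^{-2}\ln(1/\varepsilon)$ | $\Delta_k=O(1/k)$ |
| B2, C2 (second test) | $\kappa^2\beta^{-2}\ln(1/\varepsilon)$ | can fail to converge |

The upper bounds hold for arbitrary candidate directions. They adapt the potential argument of Byrd and Nocedal [2], in the form used in [4] and [6]. Our main results are the matching lower bounds, for $\beta\le1/2$, large $\kappa$ and small $\varepsilon$, and the counterexample, for $\beta\le1/2$. As in [3], [7] and [8], we prescribe the iterates first and fit a function afterwards. The new tool is a lemma by which arbitrarily small changes of the data steer the SR1 direction.

The examples satisfy the rules under which linear convergence is proved in [15]. They do not satisfy the two restrictions added there for superlinear convergence, namely bounded Broyden parameters and preference for the unit step. Their initial matrices are not the identity. The functions that produce the infinite runs have Lipschitz gradients, and every finite part of a run is also produced by a $C^\infty$ function.

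Section 2 recalls the algorithms, and section 3 gives the upper bounds. The steering lemma is proved in section 4. Sections 5 and 6 contain the examples, and section 7 concludes. We use the Euclidean norm and write $\cos(u,v)=u^Tv/(\|u\|\|v\|)$ and $H_k=B_k^{-1}$.

## 2. The Algorithms

Fix $0<\rho<1/2$, $\rho<\sigma<1$ and $0<\beta<1$.

**Algorithm 2.1** ([15]).

*Step 1.* Choose $x_1$ and a positive definite $B_1$, and set $k=1$.

*Step 2.* Stop if $g_k=0$. Form the main direction $-H_kg_k$. If $k>1$, also form the directions $-\tilde B^{-1}g_k$ for a list of other updates $\tilde B$ of $B_{k-1}$.

*Step 3.* Along each descent direction find a step $s$ satisfying the Wolfe conditions
$$f(x_k+s)\le f_k+\rho g_k^Ts,\qquad \nabla f(x_k+s)^Ts\ge\sigma g_k^Ts.\tag{2.1}$$

*Step 4.* Let $x_{k+1}$ be the lowest trial point among those whose step passes the test in use, which is one of
$$\cos(-g_k,s)\ge\beta\cos(B_ks,s),\tag{2.2}$$
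$$\cos(g_k,H_kg_k)\ge\beta\cos(B_ks,s).\tag{2.3}$$

*Step 5.* Update $B_k$ to $B_{k+1}$, increase $k$ and return to step 2.

Tests (2.2) and (2.3) are (2.5) and (2.6) of [15], and the main direction passes both. **Algorithms B1 and C1** use (2.2), and **Algorithms B2 and C2** use (2.3). In step 5, B1 and B2 use the BFGS update, and C1 and C2 use the modified one. We put $\nu=1$ for B1 and C1 and $\nu=2$ for B2 and C2. In estimates for B1 and B2 we put $\omega=1$ and $\hat y_k=y_k$.

A *run* is a sequence generated with some choice of Wolfe steps. Our examples use a *standard list* of directions. It consists of the BFGS, modified BFGS and SR1 directions, together with any finite number of Broyden directions with fixed $\phi\ge0$.

## 3. Upper Bounds for the Rates of Convergence

Let $\psi(B)=\operatorname{tr}B-n-\ln\det B\ge0$ and $\psi_1=\psi(B_1/4M)$. Define
$$r_k=\cos(B_ks_k,s_k),\qquad w_k=\frac{4Mr_k^2\|s_k\|^2}{\omega\,s_k^Ty_k}.$$

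**Lemma 3.1.** *Every run satisfies $w_1+\dots+w_k\ge k\exp(-\psi_1/k)$.*

*Proof.* Convexity gives $f_k-f_{k+1}\le-g_k^Ts_k$, so $\theta_k\le3s_k^Ty_k$. Thus $\hat y_k$ is $y_k$ times a factor in $[\omega,4]$. Since $\|y_k\|^2\le Ms_k^Ty_k$, we have $\|\hat y_k\|^2\le4Ms_k^T\hat y_k$. Put $t_k=\|B_ks_k\|^2/(4Ms_k^TB_ks_k)$. The trace and determinant formulas for (1.2), together with $1-t\le-\ln t$, give
$$\psi\Big(\frac{B_{k+1}}{4M}\Big)-\psi\Big(\frac{B_k}{4M}\Big)\le1-t_k-\ln\frac{s_k^T\hat y_k}{s_k^TB_ks_k}\le-\ln\frac{t_k\,s_k^T\hat y_k}{s_k^TB_ks_k}\le\ln w_k .$$
Sum these inequalities and apply the arithmetic-geometric mean inequality. ∎

**Theorem 3.2.** *Let $f$ be as in (1.1), let $R$ be the diameter of $\{f\le f_1\}$, and put $c_0=\rho(1-\sigma)\omega/12$. For every list of directions, every run and every $k\ge\max\{1,\psi_1\}$, the following hold.*

*(i) If $f$ is $m$-strongly convex, then $\Delta_{k+1}\le\Delta_1\exp(-2c_0\beta^2k/\kappa^\nu)$.*

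*(ii) Algorithms B1 and C1 satisfy $\Delta_{k+1}\le MR^2/(c_0\beta^2k)$.*

*Moreover, Algorithms B2 and C2 satisfy $\Delta_k\to0$ if $f$ is constant on no line segment above its minimum level.*

*Proof.* By (2.1), $s_k^Ty_k\ge(1-\sigma)|g_k^Ts_k|$. Test (2.2) gives $(g_k^Ts_k)^2\ge\beta^2r_k^2\|g_k\|^2\|s_k\|^2$. Hence
$$f_k-f_{k+1}\ge\rho|g_k^Ts_k|\ge3c_0\beta^2w_k\|g_k\|^2/M.\tag{3.1}$$
Under (2.3), we compare with the Wolfe step along the main direction and obtain
$$f_k-f_{k+1}\ge\rho(1-\sigma)\beta^2r_k^2\frac{\|g_k\|^2}{M}=3c_0\beta^2w_k\,\frac{s_k^Ty_k}{M\|s_k\|^2}\,\frac{\|g_k\|^2}{M}.\tag{3.2}$$
Lemma 3.1 gives $\sum_{j\le k}w_j\ge k/3$. Part (i) follows from $\|g_j\|^2\ge2m\Delta_j$ and $s_j^Ty_j\ge m\|s_j\|^2$. For (ii), combine (3.1) with $\Delta_j\le R\|g_j\|$ to get $1/\Delta_{j+1}-1/\Delta_j\ge3c_0\beta^2w_j/(MR^2)$, and sum.

Finally, suppose that $\Delta_k\not\to0$ under (2.3). Then $\|g_k\|$ is bounded away from zero. By (3.2) and $f_k-f_{k+1}\le s_k^Ty_k/(1-\sigma)$, we have $w_k=O(\|s_k\|^2)$. Lemma 3.1 shows that $s_k\not\to0$. On $[x_k,x_{k+1}]$ we have $f_k+g_k^Ts_k\le f\le f_k$, and $g_k^Ts_k\to0$. So $f$ is constant on a limit of these segments of positive length. ∎

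The serial BFGS method is Algorithm B1 with one direction, for which the proof applies with $\beta=1$.

## 4. Steering the SR1 Direction

A *data sequence* is a sequence $(x_k,f_k,g_k,B_k)$ in which $B_1$ is positive definite, $s_k^Ty_k>0$, $B_{k+1}$ is given by (1.2), and
$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k.\tag{4.1}$$
No function is given at this point. By (4.1), $\theta_k=0$, so the BFGS and modified BFGS updates coincide.

A *skeleton* is a data sequence with $g_{k+1}^Ts_k=0$ for all $k$, whose steps are labelled *plain* or *steered* as follows. The first step is plain, and a plain step is a positive multiple of $-H_kg_k$. For each $k$, one of the following holds.

(a) Step $k+1$ is plain, and the SR1 update of $B_k$ is defined and positive definite. Either step $k$ is plain or $p_k^Ts_{k+1}=0$.

(b) Both steps are steered, and $y_k=B_ks_k+\chi g_{k+1}$ for some real $\chi$, possibly zero.

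(c) Both steps are steered, and $y_k=B_k(s_k-\mu s_{k+1})$, where $\mu=s_k^TB_ks_{k+1}/s_{k+1}^TB_ks_{k+1}$.

(d) Step $k$ is plain with $B_ks_k=-g_k$, step $k+1$ is steered, and $s_k\in\operatorname{span}\{s_{k+1},H_{k+1}g_{k+1}\}$.

These conditions are invariant under affine changes of variables and scaling of function values. In (b) and (d), $b_k=1$ and $p_k$ is a multiple of $g_{k+1}$. In (c), let $\alpha$ be the angle between $s_k$ and $s_{k+1}$ in the inner product of $B_k$. Then $y_k^Ts_{k+1}=0$, and (1.2) gives
$$1/b_k=\sin^2\alpha,\qquad p_k=-\mu B_{k+1}s_{k+1},\qquad s^TB_{k+1}s=\sin^2\alpha\ s^TB_ks\quad(s=s_k,\,s_{k+1}).\tag{4.2}$$

**Lemma 4.1.** *Given a skeleton and tolerances $\varepsilon_k>0$, there is a data sequence within $\varepsilon_k$ of it at every index $k$, with the following properties. All its SR1 matrices are defined and positive definite. Every steered step is a positive multiple of the SR1 direction. Every plain step is a positive multiple of all directions of a standard list.*

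*Proof.* We work backwards. Call $S_k=(x_k,f_k,g_k,B_k,s_k)$ a state, and call it admissible if step $k$ is steered or $B_ks_k$ is parallel to $g_k$. Bars denote quantities of the skeleton.

Let $S_+=(x_+,f_+,g_+,B_+,s_+)$ be an admissible state near $\bar S_{k+1}$, and let $\eta\ge0$ be small. We shall choose $s$, a vector $p\perp s$ and a number $b>0$, and put
$$y=B_+s,\qquad g=g_+-y,\qquad B=B_+-\frac{yy^T}{s^Ty}+b\,\frac{(y-p)(y-p)^T}{s^Ty}.$$
We also put $x=x_+-s$ and define $f$ by (4.1). The matrix $B$ is the BFGS update of $B_+$ for the pair $(s,b(y-p))$. So it is positive definite, and $Bs=b(y-p)$. Updating $B$ with $(s,y)$ returns $B_+$, and $b,p$ are the quantities in (1.3).

*Case (a).* Take $b=\bar b_k$. If step $k$ is plain, take $p=g_+$, and let $s$ be the orthogonal projection of $\bar s_k$ on $g_+^\perp$. Then $Bs=-bg$. If step $k$ is steered, take $s=\bar s_k$ and project $\bar p_k$ on $\{s,s_+\}^\perp$. In both cases (1.3) shows that $B_+(\phi)s_+$ is parallel to $g_+$ for every $\phi$. The SR1 matrix remains positive definite by continuity.

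*Cases (b), (c) and (d).* Put $v=\xi B_+s_++\zeta g_+$, where $(\xi,\zeta)=(\eta,1)$ in (b) and (d), and $(\xi,\zeta)=(1,\eta)$ in (c). For the skeleton and $\eta=0$ we have $v\perp\bar s_k$ and $\bar p_k=\bar\chi v$ for some $\bar\chi$.

In (b) and (c), project $\bar s_k$ on $v^\perp$ to get $s$. Take $p=\chi v$ with $\chi=\bar\chi+\eta$.

In (d), take
$$s=c\Big(s_+-\frac{v^Ts_+}{v^TH_+g_+}H_+g_+\Big),\qquad p=y-\frac{s^Ty}{s^Tg}\,g,$$
where the constant $c$ reproduces $\bar s_k$ for the skeleton and $\eta=0$. Both $p$ and $v$ lie in $\operatorname{span}\{B_+s_+,g_+\}$ and are orthogonal to $s$, while $y$ lies in this plane and is not. Hence $p=\chi v$, with $\chi$ near $1$. Also, $Bs$ is a negative multiple of $g$.

In all three cases define $b$ by
$$1/b=1-\xi\chi^2\,v^Ts_+/s^Ty .$$
For the skeleton and $\eta=0$ this gives $\bar b_k$, using (4.2) in case (c). For small $\eta>0$ we have $\chi\ne0$, and by (1.3) the SR1 matrix is
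$$B_+-\frac{vv^T}{\xi\,v^Ts_+}.$$
It maps $s_+$ to $-(\zeta/\xi)g_+$, as required. In (b) and (d) it is positive definite because $v^Ts_+<0$. In (c) it is positive definite because
$$v^TH_+v-v^Ts_+=\eta\,(g_+^Ts_++\eta\,g_+^TH_+g_+)<0.$$

We have defined continuous maps $\Phi_k(S_+,\eta)$ into admissible states, with $\Phi_k(\bar S_{k+1},0)=\bar S_k$. Choose successively a compact neighbourhood $U_1$ of $\bar S_1$, then $\eta_1>0$ and $U_2$, and so on. The neighbourhoods are taken among admissible states, within the tolerances, and so small that the above properties hold and $\Phi_k(U_{k+1},\eta_k)\subset U_k$. By compactness there are $S_k\in U_k$ with $S_k=\Phi_k(S_{k+1},\eta_k)$ for all $k$. ∎

For small tolerances, $|g_{k+1}^Ts_k|\le\min\{\sigma,1-2\rho\}|g_k^Ts_k|$. With (4.1), this implies (2.1) in its strong form. Suppose that a function $f$ has the values and gradients given by Lemma 4.1. The data then form a run, provided that at each steered step:

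(R1) $s_k$ passes the test in use;

(R2) $f>f_{k+1}$ on the rays from $x_k$ along all listed directions other than the SR1 direction.

At a plain step, all processors search the same ray and may return $x_{k+1}$. With exact line searches throughout, the Broyden directions would always be parallel (Dixon [5]). The line search errors are therefore essential, although they can be arbitrarily small.

For two data points $P=(x,f,g)$ and $P'=(x',f',g')$, put $D(P,P')=f-f'-g'^T(x-x')$.

**Lemma 4.2.** *Consider any set of data points.*

*(i) If $D(P,P')\ge\|g-g'\|^2/(2M)$ for all pairs, the data are interpolated by a convex function with an $M$-Lipschitz gradient.*

*(ii) If $D(P,P')\ge c\|x-x'\|^2$ and $\|g-g'\|\le C\|x-x'\|$ for all pairs, they are interpolated by a $c$-strongly convex function whose gradient has a Lipschitz constant depending only on $c$ and $C$.*

*(iii) Let $f$ be $m$-strongly convex with an $M$-Lipschitz gradient, and let $\epsilon>0$. There is a $C^\infty$ function $\tilde f\ge f-\epsilon$ with $\frac m2I\preceq\nabla^2\tilde f\preceq2MI$ that has the values and gradients of $f$ on a given finite set.*

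*Proof.* Part (i) is Theorem 2.4 of Azagra, Le Gruyer and Mudarra [1]. For (ii), subtract $c\|x\|^2/2$, apply (i), and add it back, as in [13]. For (iii), convolve $f$ with a narrow even mollifier, which does not lower a convex function. Then correct the values and gradients by small multiples of finitely many fixed bump functions. ∎

## 5. Slow Convergence on Strongly Convex Functions

**Theorem 5.1.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\beta\le1/2$, and take any of the four algorithms with a standard list. There are an $m$-strongly convex function on $R^4$ with a $\kappa m$-Lipschitz gradient, an initial matrix with $\psi_1\le C\ln(\kappa/\beta)$, and a run such that*
$$\Delta_{k+1}\ge C^{-1}\Delta_1\exp(-C\beta^2k/\kappa^\nu)\qquad\text{for all }k.\tag{5.1}$$
*For every $N$, a $C^\infty$ function with the same $m$ and $\kappa$ produces the first $N$ iterations and satisfies (5.1) for $k\le N$. On each of these functions, from the same $x_1$ and $B_1$, the serial BFGS method with any Wolfe steps reaches $\Delta_k\le\varepsilon\Delta_1$ in $O(\ln(\kappa/(\beta\varepsilon)))$ iterations, with a constant depending only on $\rho$ and $\sigma$.*

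*Proof.* We build a skeleton in $R^3$, fit a well-conditioned function, and then change variables. Subscripts on vectors denote components in this proof. Let $t>0$ be a small absolute constant, let $\tau=1+t^2$, and let $\gamma>0$ be small compared with $t$. Put $\delta=\sqrt{2\gamma(1-\gamma)}$.

*The skeleton.* A cycle begins with a zigzag of steered steps. During it, $B=I$, $g=x$ and $f=\|x\|^2/2$, and the points are
$$(0,z_i,1)\quad(i\text{ even}),\qquad(\delta,z_i,1-\gamma)\quad(i\text{ odd}).$$
Here $z_0=1$, and $z_i$ is the larger root of $z_i(z_{i-1}-z_i)=\gamma$ for even $i$, and of $z_i(z_{i-1}-z_i)=\gamma(1-\gamma)$ for odd $i$. These equations say that $g_+^Ts=0$, and they give $z_1=1-\gamma$. Condition (b) holds with $\chi=0$. We stop at the first even $i$ with $z_i\le1/2$ and put $a=z_i=1/2+O(\gamma)$. Each step lowers $z_i$ by at most $3\gamma$, so there are at least $1/(6\gamma)$ steps.

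Three more steps complete the cycle. Put $\lambda=-at^2/\tau$ and
$$u_0=(t,1,0)/\sqrt\tau,\quad u_1=\Big(1,-t,-\frac{\tau}{at}\Big),\quad u_2=\Big(0,1,\frac1a\Big),\quad u_3=(1,0,c_1),$$
where $c_1=-\tau(1+\lambda(1/a-1))/(at)$. Substitution in (1.2) verifies the following table, and $g_+^Ts=0$ in each row.

| Step | $s$ | New gradient | New matrix |
|---|---|---|---|
| I, steered | $at\tau^{-2}(1,-t,0)$ | $a\tau^{-1}(t,1,0)$ | $u_0u_0^T+u_1u_1^T+e_3e_3^T$ |
| II, plain | $-a(t,1,0)$ | $at\tau^{-1}u_1$ | $u_1u_1^T+u_2u_2^T+e_3e_3^T$ |
| III, plain | $-at\tau^{-1}e_1$ | $\lambda(0,1,1/a-1)$ | $u_2u_2^T+u_3u_3^T+e_3e_3^T$ |

For step I we have $b=1/\tau<1$ and $p=-e_3$, which is orthogonal to step II. For step II we have $b=\tau$, and the SR1 matrix is the new matrix minus $u_1u_1^T/\tau$. So (a) holds both times.

Let $T$ be the matrix with rows $u_3,u_2,-e_3$. Then $T^2=I$ and $Te_1=e_1$. The cycle ends with matrix $T^TT$ and gradient $\lambda T^T(0,1,1)$. We therefore obtain each further cycle from the preceding one by
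$$s\mapsto\lambda Ts,\qquad g\mapsto\lambda T^Tg,\qquad B\mapsto T^TBT.\tag{5.2}$$
Step III has $Bs=-g$. The step after it is $\lambda T(\delta,-\gamma,-\gamma)=\lambda\delta e_1-\gamma H_+g_+$, so (d) holds. Starting from step III of the first cycle, we have a skeleton.

*The other directions.* The zigzag data of the first cycle belong to the quadratic
$$Q(x)=\tfrac12\|x\|^2+\frac2\gamma\Big(\frac\gamma\delta x_1+x_3-1\Big)^2 .$$
At a steered step of the skeleton, all Broyden directions with $\phi\ge0$ are parallel, because the preceding $p$ is a multiple of $g$. Their common ray is $\{(1-\alpha)x\}$, on which $Q=\frac12(1-\alpha)^2\|x\|^2+2\alpha^2/\gamma$. Since $\|x\|^2\le2$, its minimizer has $\alpha\le\gamma/2$ and lowers $Q$ by at most $\gamma/2$. The steered step lowers $f$ by at least $\delta^2/2>\gamma/2$. We add these minimizers, with the values and gradients of $Q$, as auxiliary data, and carry them to later cycles by (5.2).

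*Interpolation.* Use the variables $X=(x_1,x_2,x_3/\sqrt\gamma)$. We claim that the data satisfy the hypothesis of Lemma 4.2(ii) with absolute constants.

Divide each cycle into three pieces: the zigzag with its auxiliary points, the point after step I, and the point after step II. In the variables $X$, the Hessian of $Q$ and its inverse are uniformly bounded, and $T\to\operatorname{diag}(1,1,-1)$ as $\gamma\to0$. This proves the claim for pairs within a piece.

As $\gamma\to0$, all data converge uniformly to data on a polygonal path in the $(X_1,X_2)$-plane. Its first four legs are
$$(0,-\tfrac12),\qquad\frac{t}{2\tau^2}(1,-t),\qquad-\tfrac12(t,1),\qquad-\frac t{2\tau}(1,0),$$
and they are repeated with the factor $-t^2/(2\tau)$. On each leg, $\|y-s\|\le t\|s\|$. Interpolate the gradient linearly on the legs. By (4.1), differences of values are then integrals of the gradient along the path.

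Consider a subarc. Follow it to the end of the next third leg of a cycle or, if it starts in a third leg, to the end of the following leg. The directions on this part are within $O(t)$ of one quadrant. Whatever remains has at most $O(t)$ times the length of this part. So for small $t$ every subarc is at most twice as long as its chord. Integration along it gives
$$\|g-g'-(X-X')\|\le2t\|X-X'\|,\qquad\big|D(P,P')-\tfrac12\|X-X'\|^2\big|\le2t\|X-X'\|^2 .$$
In the limit, each piece of the first cycle has a positive distance from all later pieces. The claim follows for these pairs when $\gamma$ is small, and for all other pairs by (5.2).

The data are bounded, and each iterate is isolated among the data points. Hence the inequalities persist, with constants worse by a factor of two, if the tolerances in Lemma 4.1 are small enough. We leave the auxiliary data unchanged. Lemma 4.2(ii) gives an interpolant $F(X)$ whose convexity and smoothness constants are absolute.

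Strong convexity at an auxiliary point gives a quadratic lower bound for $F$. Its minimum on the corresponding ray of the skeleton exceeds $f_{k+1}$, and the same holds on nearby rays. So (R2) holds for small tolerances.

*The tests.* Add a fourth variable, replacing $F$ by $F+X_4^2/2$ and $B_k$ by $\operatorname{diag}(B_k,1)$. The iterates keep $X_4=0$. The variables of the final problem are
$$\Big(\frac{X_1+X_4}{\sqrt2},\ \frac{X_1-X_4}{\sqrt2\,\Lambda},\ X_2,\ \frac{X_3}{\Lambda}\Big).$$
Take $\Lambda^2$ to be a small absolute multiple of $\kappa$, so that the condition number is at most $\kappa/4$. Put $\vartheta=\Lambda\sqrt\gamma$, which will be at most $1$. Then $\gamma\to0$ as $\kappa\to\infty$, and $o(1)$ refers to this limit. A step $s$ and a gradient $g$, given in the variables $x$, have final norms
$$\|s\|^2=\frac{1+\Lambda^{-2}}2s_1^2+s_2^2+\frac{s_3^2}{\vartheta^2},\qquad\|g\|^2=\frac{1+\Lambda^2}2g_1^2+g_2^2+\vartheta^2g_3^2 .$$
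The second formula also applies to $Bs$.

The tests do not depend on the factor $\lambda$, and $T^2=I$. So it suffices to check the first cycle and its image under $T$. At a steered step of the first cycle,
$$0\le g_1\le\delta,\qquad a\le g_2\le1,\qquad g_3=1+o(1),\qquad Bs=s,\qquad|s_1|\ge\delta .$$
The map $T^T$ changes only the third component of a gradient, to $c_1g_1+g_2/a-g_3$, which has modulus at most $1+o(1)$. Also $(Ts)_1=(1+o(1))s_1$. In both cases we obtain
$$\|g\|^2\le1+(2+o(1))\vartheta^2,\qquad\|Bs\|^2\ge\Lambda^2s_1^2/2\ge(1-\gamma)\vartheta^2 .$$

For $\nu=1$, take $\vartheta=2\beta$. Then $\|Bs\|>\beta\|g\|$. Since $-g^Ts=s^Ty\ge s^TBs$, test (2.2) holds strictly.

For $\nu=2$, note that $s^TBs\le(\tau+o(1))s_1^2$, so $\cos(Bs,s)\le3/\Lambda$. Also $g^THg\ge1$, $\|g\|\le2$ and $\|Hg\|=O(1/\vartheta)$. Hence $\cos(g,Hg)\ge c\vartheta$ for an absolute $c>0$. With $\vartheta=4\beta/(c\Lambda)$, test (2.3) holds strictly.

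Thus (R1) holds for small tolerances. In both cases $\gamma=\vartheta^2/\Lambda^2$ has the order of $\beta^2/\kappa^\nu$.

*The rate.* In the variables $X$, the error $\Delta_k$ is comparable to $\|g_k\|^2$, and hence to $\lambda^{2j}$ in the $j$-th cycle. Each full cycle has at least $1/(6\gamma)$ steps, which gives (5.1). Lemma 4.2(iii), applied in these variables, gives the $C^\infty$ statement.

In the variables $X$, the eigenvalues of $B_1$ lie between absolute multiples of $\gamma$ and of $1$. This gives the bound on $\psi_1$. The serial BFGS method is invariant under linear changes of variables, so Theorem 3.2(i), applied in the variables $X$, gives the last assertion. ∎

## 6. Nonconvergence of Algorithms B2 and C2

By Theorem 3.2, a failure requires a level surface that contains a segment. In our example the iterates approach the boundary of a flat triangle in a level surface. They descend along the walls of a prism over this triangle, while the BFGS direction points out of the prism.

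**Theorem 6.1.** *Let $0<\beta\le1/2$ and take a standard list. There are a convex function on $R^3$ with a Lipschitz gradient and compact level sets, and a run common to Algorithms B2 and C2, such that $\|g_k\|\ge1/2$ for all $k$.*

*For every $N$, the first $N$ iterations are also produced by a convex $C^\infty$ function. The Lipschitz constant of its gradient and the diameter of its initial level set are bounded independently of $N$.*

*Proof.* Write $x=(h,z)$ with $h\in R^2$. Let $V_j$, with $j$ taken modulo $3$, be the vertices of an equilateral triangle with unit sides, and put $E_j=V_{j+1}-V_j$. Let $q>0$ satisfy $q^4+q^2=1$.

We choose, in this order, a small $\ell\in(0,1/4)$, a large $K$ and a small $\delta_0$. Constants in $O(\cdot)$ may depend on $\ell$ and $K$, but not on $j$ or $\delta_0$, and $o(1)$ refers to $\delta_0\to0$. Stage $j$ moves along the side $E_j$, and in it we write $\delta=\delta_j=q^j\delta_0$.

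*Stage coordinates.* Stage $j$ starts at a point $x^{(j)}$ over $V_j$, with gradient $g^{(j)}$, where $g^{(0)}=e_3$. During the stage we replace $z$ by $Z=g^{(j)T}(x-x^{(j)})/\delta$ and divide function values by $\delta^2$. Gradients then have the form $e_3/\delta+\Gamma$, with $\Gamma=0$ at the start.

With $A[w]=w^TAw$, the quadratic form of $B$ has a unique representation
$$A[h+Zd]+K'Z^2,\qquad d=\xi E_{j-1}+\zeta E_j .\tag{6.1}$$
Note that $-He_3=(d,-1)/K'$. We express $A$ in the basis $(E_{j-1},E_j)$. Stage $0$ starts with the *nominal values*
$$A=\operatorname{diag}(1,q^{-2}),\qquad(\xi,\zeta)=(1,-q),\qquad K'=K.\tag{6.2}$$

For a step $s=(w,-\delta\varsigma)$ with given horizontal part $w$ and bounded $\Gamma$, the equation $(g+Bs)^Ts=0$ reads $\varsigma=\Gamma^Ts+s^TBs$. It has exactly one root that stays bounded as $\delta\to0$, namely
$$\varsigma=\Gamma^T(w,0)+A[w]+O(\delta).\tag{6.3}$$

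*One stage.* A stage has three parts, and all its steps are steered.

1. *Zigzag.* Take horizontal parts $\ell E_j$ and $-\ell E_j$ alternately, with (6.3) and $y=Bs$. Then $B$ is constant and $\Gamma=B(h-V_j,Z)$. By (6.3), each round trip lowers $Z$ by $\delta(A[\ell E_j]+O(\delta))$. Stop at the first arrival over $V_j+\ell E_j$ with $Z\le-1$. There $Z=-1+O(\delta)$.

2. *Shear.* Move to the midpoint of the side, with (6.3) and $g_+=(1+\delta\lambda)(g+Bs)$. This is of type (b), and $y=Bs+\lambda e_3+O(\delta)$. Up to $O(\delta)$, the update leaves $A$ and $K'$ unchanged and adds $\lambda w/A[w]$ to $d$. Choose $\lambda$ so that this addition changes $\zeta$ to $\xi+1/q$.

3. *Turn.* Move to $V_{j+1}$ by a step $s$ of type (c), where the next step $s_+$ has horizontal part $\ell E_{j+1}$. Determine the vertical parts $-\delta\varsigma$ and $-\delta\varsigma_+$ from $g_+^Ts=0$ and $(g_++B_+s_+)^Ts_+=0$. These equations express $(\varsigma,\varsigma_+)$ as a smooth function of $(\delta\varsigma,\delta\varsigma_+)$, so they have a bounded solution for small $\delta$. Then $s_+$ is the first zigzag step of the next stage.

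*All stages are close to the nominal one.* Up to $O(\delta)$, the turn changes only $A$ in (6.1), and makes it diagonal in the basis $(E_j,E_{j+1})$. If $A=\operatorname{diag}(a_1,a_2)$ before the turn, then $E_{j+1}=-E_{j-1}-E_j$ gives $\sin^2\alpha=a_1/(a_1+a_2)$. By (4.2), the new entries are $a_1a_2/(a_1+a_2)$ and $a_1$.

After the shear, $d=E_j/q-\xi E_{j+1}$. Passing to the next stage coordinates multiplies $A$ by $q^{-2}$ and $d$ by $q$, and preserves $K'$, again up to $O(\delta)$. Thus the off-diagonal entry of $A$ is $O(\delta_j)$, and with errors $O(\delta_j)$ a stage acts by
$$\Big(\frac1{a_1},\frac1{a_2}\Big)\mapsto q^2\Big(\frac1{a_1}+\frac1{a_2},\ \frac1{a_1}\Big),\qquad(\xi,\zeta)\mapsto(1,-q\xi),\qquad K'\mapsto K'.$$
The values (6.2) are fixed by this map. Its first part is linear in the reciprocals, with eigenvalues $1$ and $-q^4$. Since $\sum\delta_j=O(\delta_0)$, induction shows that every stage starts within $O(\delta_0)$ of (6.2).

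In the original variables, the gradient changes during stage $j$ by $O(\delta_j)g^{(j)}+O(\delta_j^2)$. Hence all gradients are $e_3+O(\delta_0)$, and they converge to some $g_\infty$. During stage $j$, the quantities $g_\infty^Tx_k$ and $f_k-g_\infty^Tx_k$ vary by $O(\delta_j)$ and $O(\delta_j^2)$ respectively. The points and the matrices are bounded.

*The first step.* Let $g,B,s_+$ be the gradient, matrix and step at $x^{(0)}$. We prefix the plain step
$$s_1=-2\Big(s_+-\frac{g^Ts_+}{g^THg}Hg\Big),\quad y_1=Bs_1,\quad g_1=g-y_1,\quad B_1=B+\frac{g_1g_1^T-y_1y_1^T}{s_1^Ty_1}.$$
It satisfies $g^Ts_1=0$ and (d). The point $x_1=x^{(0)}-s_1$ has $Z=0$. Its horizontal part is $V_0+2\ell E_0$ minus a small positive multiple of $d$, so it lies inside the triangle. Its data belong to the same quadratic as the first zigzag, and we count it with that zigzag. We now have a skeleton.

*Interpolation.* Divide the data into pieces, namely the zigzags and the single points over the midpoints. We claim that, for some $c>0$,
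$$D(P,P')\ge c\,\delta_j^2\tag{6.4}$$
whenever $P$ and $P'$ are in different pieces, the earlier of which belongs to stage $j$.

Write the data of all stages from $j$ onwards in the coordinates of stage $j$. Subtract the linear function $Z/\delta_j$, which does not affect $D$. The variations estimated above sum geometrically. So, as $\delta_0\to0$, these data approach uniformly the bounded set of *nominal data*, obtained from (6.2) by dropping all $O(\delta)$ terms. The convergence is uniform in $j$, up to a rotation of the triangle.

In the nominal data, each zigzag fills two vertical segments, and the shears and turns are horizontal. The constant $K$ enters only by adding the function $KZ^2/2$. Thus
$$D=\tfrac12K(Z-Z')^2+D^0,$$
where $D^0$ is continuous and independent of $K$.

The closure of the set of nominal pairs in question is compact. We have $Z=Z'$ on it only at the height $-1$, among the five points over
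$$V_j,\qquad V_j+\ell E_j,\qquad V_j+\tfrac12E_j,\qquad V_{j+1},\qquad V_{j+1}+\ell E_{j+1}.$$
Along the side, the first four sample a $C^1$ function with second derivative $q^{-2}$ on the first half and $q^2$ on the second. For them, $D^0\ge q^2\|h-h'\|^2/2$. The fifth point is in the same piece as the fourth. Its position, value and horizontal gradient differ from those of the fourth by at most an absolute multiple of $\ell$.

Hence, for small $\ell$, we have $D^0>0$ for all pairs in question with $Z=Z'$. By compactness, $D$ has a positive minimum when $K$ is large. This proves (6.4) for small $\delta_0$.

For the pairs in (6.4), $\|g-g'\|=O(\delta_j)$. Within a zigzag, $D(P,P')=\frac12(x-x')^TB(x-x')$ and $g-g'=B(x-x')$, with $B$ uniformly bounded. So there is $M_0$ such that
$$D(P,P')\ge\|g-g'\|^2/M_0\qquad\text{for all pairs.}\tag{6.5}$$
Moreover, for each fixed $P$, both $D(P,P')$ and $D(P',P)$ are bounded away from zero over $P'\ne P$. It follows that the hypothesis of Lemma 4.2(i), with $M=M_0$, survives strictly when each datum is moved by a sufficiently small amount.

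*The test.* In stage coordinates, the BFGS direction is a positive multiple of $(d,-1)+O(\delta)$. A step with horizontal part $wE_j$ has
$$s^TBs=w^2A[E_j]+O(\delta),\qquad(Bs)_3=w\,\zeta A[E_j]+O(\delta).$$
Returning to the original variables, we obtain
$$\cos(g,Hg)=(1+o(1))\frac{\delta}{\|d\|},\qquad\cos(Bs,s)=(1+o(1))\frac{\delta}{|\zeta|}.$$
Now $\|d\|^2=\xi^2+\zeta^2-\xi\zeta$. For the zigzag and the shear, the nominal ratio $|\zeta|/\|d\|$ is
$$\frac{q}{\sqrt{1+q+q^2}}=0.507\ldots>\tfrac12 .$$
For the turn it is $(1+q)/\sqrt{1+q+q^2}>1$. So (2.3) holds strictly, and (R1) holds for small tolerances.

*The other directions.* After a step of type (b) or (d), the directions with fixed $\phi\ge0$ are parallel to the BFGS direction. After a turn, (4.2) shows that they differ from it by a bounded multiple of the next step, whereas $Hg$ has order $1/\delta$ in stage coordinates. So all these rays have the form $x_k+t\tilde d$, where $\tilde d=(d,-1)+O(\delta)$ in stage coordinates.

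Let $\mathcal P$ be a compact vertical prism over the triangle that contains the skeleton. Put $W(x)=\Omega\operatorname{dist}(x,\mathcal P)^2$, which is convex and has a Lipschitz gradient. Since $\xi=1+o(1)$, the ray leaves the wall over $E_j$ at normal speed $\sqrt3/2+o(1)$. On the ray, in the original variables,
$$f_k+g_k^T(x-x_k)+W(x)\ge f_k-2\delta t+\tfrac12\Omega t^2\ge f_k-2\delta^2/\Omega .\tag{6.6}$$
Each step lowers the value by $s_k^Ty_k/2$, which is at least a fixed positive multiple of $\delta^2$. Fix $\Omega$ so large that the right side of (6.6) exceeds $f_{k+1}$ at every steered step.

Now apply Lemma 4.1, and subtract the values and gradients of $W$ from the resulting data. Both vanish on the skeleton. For small tolerances, Lemma 4.2(i) therefore gives a convex interpolant $F$ with an $M_0$-Lipschitz gradient. The function $f=F+W$ interpolates the data of Lemma 4.1 and has compact level sets. By the convexity of $F$,
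$$f(x)\ge f_k-W(x_k)+(g_k-\nabla W(x_k))^T(x-x_k)+W(x).$$
Since $W$ grows quadratically, the minimum of the right side over a ray depends continuously on the data. So (6.6) gives (R2) for small tolerances. The data form a run, and $\|g_k\|\ge1/2$ because $g_k=e_3+O(\delta_0)$.

For a given $N$, keep only the first $N+1$ data points. They satisfy the hypothesis of Lemma 4.2(i) strictly. We can thus subtract $\epsilon\|x\|^2$ as well, for small $\epsilon$, and add it back after interpolating. The resulting function is strongly convex and satisfies the same lower bounds, so Lemma 4.2(iii) applies. The Lipschitz constant is controlled by $M_0$ and $\Omega$, and the level set by the last inequality with $k=1$. ∎

Since $\Delta_k\ge\|g_k\|^2/(2M)$, the second assertion excludes any convergence rate for B2 and C2 that depends only on $M$, $R$, $B_1$ and the algorithm parameters, even for $C^\infty$ convex functions.

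## 7. Conclusions

The linear rates of the four algorithms of Xu and Yang have been determined up to constant factors in the exponent, for $\beta\le1/2$ and large $\kappa$. Test (2.2) preserves the serial BFGS bounds, for strongly convex and for convex functions, at the cost of a factor $\beta^{-2}$. This factor cannot be improved in the strongly convex case. Test (2.3) costs a further factor $\kappa$, and it loses global convergence on convex functions with a Lipschitz gradient. In the worst case, therefore, (2.2) is the better safeguard, and $\beta$ should not be taken very small.

The examples rely on small SR1 denominators or nearly singular SR1 matrices, and they say nothing about implementations that reject such matrices. We have not settled whether an infinite nonconvergent run of B2 or C2 exists for a twice continuously differentiable convex function with compact level sets.
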